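\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[The power envelope of co-sufficient model assessment]{The power envelope of co-sufficient model assessment in regression with many Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression model can be assessed by ranking the observed responses among synthetic ones that are exchangeable with them whenever the model holds. Such co-sufficient replicates calibrate every test statistic at once, and so give confidence sets of models without sample splitting. We determine how much power they can have outside the normal linear model. The setting is a smooth, identifiable one-parameter response family satisfying moment conditions, with $n$ observations, $d=n^{a+o(1)}$ Gaussian covariates, and local departures driven by a further independent Gaussian variable. Suppose that $1-1/k<a<1-1/(k+1)$. Among all replication schemes that are asymptotically exchangeable in total variation, the best limiting power is that of a one-sided normal test. Its information is the expected conditional variance of the score, given the linear predictor and the derivatives of orders $2,\ldots,k$ of the log-likelihood of one observation. The upper bound holds for all coefficient vectors outside a set of vanishing Gaussian measure. It is attained by conditioning on a cross-fitted statistic, with no claim of computational efficiency. Power against an omitted variable is fully retained for every $a<1$ under a canonical link. It is lost entirely beyond $a=1/2$ in probit and Weibull regression, and beyond $a=2/3$ in log-logistic regression. Each of the exponents $1/2,2/3,3/4,\ldots$ is critical for some family. In uncensored accelerated life models with known error distribution, the ancillary residuals retain full power for every $a<1$.

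\medskip

\emph{Some key words}: Ancillarity; Approximate sufficiency; Confidence set of models; Co-sufficient sampling; Exchangeability; Power envelope; Statistical curvature.
\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

A confidence set of models, in the sense of Cox and Battey (2017), lists the subsets of explanatory variables that survive a test of adequacy. When the candidates outnumber the observations, a sensitive test must search among them for what a given model has left out, and the search invalidates the usual reference distributions. Battey, Rasines and Tang (2025) proposed to avoid this difficulty through two Fisherian separations. The co-sufficient one compares the data with their conditional distribution given a sufficient statistic. The ancillary one compares a statistic whose distribution is free of the regression coefficients with that distribution. They developed both for the normal linear model. They suggested that the approach should extend to any regression model with an approximately sufficient statistic of dimension below $n$, and left the power of such extensions open.

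The appeal of co-sufficiency is that it places no restriction on the test statistic. Draws from the conditional distribution are exchangeable with the data. Any procedure, however elaborate its preliminary reduction, can therefore be run on each draw and the results ranked. Outside a few families the exact conditional distribution is degenerate, but Barber and Janson (2022) showed that approximate sufficiency restores the method under standard likelihood asymptotics. Several further constructions have followed. What is missing is a statement of what any construction can achieve once the model under assessment is itself large.

The present paper gives such a statement for smooth one-parameter response families with Gaussian covariates. Let the model have $d=n^{a+o(1)}$ coefficients, where $0<a<1$. Let $\ell_j$ be the $j$th derivative of the log-likelihood of one observation with respect to its linear predictor $\eta$. Consider a local departure from the model, driven by an independent Gaussian variable and having score $u$. We show that the information available to co-sufficient tests is
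\begin{equation}\label{eqIntro}
\II_k=\EE\{\var(u\mid \eta,\ell_2,\ldots,\ell_k)\}\qquad\text{when}\qquad 1-\frac1k<a<1-\frac1{k+1}.
\end{equation}
For most coefficient vectors, no scheme whose replicates are asymptotically exchangeable with the data in total variation can extract more, and an explicit conditioning extracts this much. The first value $\II_1$ is the full Fisher information.

Co-sufficient information therefore falls in steps, and the size of each step can be calculated from the distribution of a single observation. Models that are almost indistinguishable in applications behave quite differently. With $d=n^{0.6}$, co-sufficient tests for an omitted variable are fully efficient in logistic and log-logistic regression, and powerless in probit and Weibull regression. With $d=n^{0.7}$ they are powerless in log-logistic regression too.

The lost information is still in the data. For accelerated life models with known error distribution and no censoring, the ancillary separation recovers all of it for every $a<1$. The two separations can thus differ as much as is possible, one being fully efficient while the other has no power.

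\section{Related literature and summary of contributions}\label{secLiterature}

\subsection{Co-sufficient sampling}

Testing by conditioning on a sufficient statistic goes back at least to Bartlett (1937); for Monte Carlo versions see Besag and Clifford (1989) and Engen and Lilleg{\aa}rd (1997). Shah and B\"uhlmann (2018) calibrate arbitrary functions of scaled residuals in the normal linear model. Battey and Reid (2026) discuss induced replication as a general basis for model assessment.

The closest earlier work is that of Barber and Janson (2022). They condition on a randomly perturbed maximum likelihood estimator, and they introduced the total variation criterion of exchangeability that we adopt. Zhu and Barber (2023) and Xie and Huang (2025) allow constrained and penalised estimators, and the latter obtain power results for conditional randomisation tests in a normal linear setting. Bhaduri et al.~(2025) condition on posterior samples. Each of these papers analyses a particular construction. To our knowledge, none bounds the power of all constructions or identifies an intermediate amount of co-sufficient information.

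\subsection{Approximate sufficiency and dimension}

Fisher (1925) observed that successive derivatives of the log-likelihood recover successively more of the information lost by the maximum likelihood estimator. Efron (1975) expressed the leading loss as a curvature. In fixed dimension these are corrections of vanishing size, and a discretised preliminary estimate together with the score is asymptotically sufficient (Le Cam, 1960); see Hayashi and Tan (2018) for the associated description length. In \eqref{eqIntro} Fisher's hierarchy acts at first order, and on each observation separately.

Limits on dimension are known for particular likelihood approximations (e.g.~Portnoy, 1988; Tang and Reid, 2020). Such a limit may be improved by a better approximation. The limits found here apply to the whole class of exchangeable replication schemes.

\subsection{Summary of contributions}

Theorem \ref{thmMain} gives the power envelope. Its upper bound rests on Theorem \ref{thmRigid}, which shows that an exchangeable replicate must nearly reproduce the log-likelihood derivatives of the individual observations. Proposition \ref{propValid} supplies the matching construction. Section \ref{secModels} evaluates the envelope and characterises the analytic families that lose nothing. Section \ref{secSets} draws the consequences for confidence sets of models. All proofs are in the appendix.

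Several of the tools are borrowed. The construction combines Le Cam's discretisation with the cross-fitting of Schick (1986). The upper bound reveals a noisy copy of the parameter in order to obtain a log-concave conditional distribution, a device familiar from stochastic localisation (Eldan, 2013). It then uses an inequality of Carbery and Wright (2001) and a random matrix bound of Bandeira et al.~(2024).

\section{Assessment of model adequacy}\label{secSetting}

\subsection{The model under assessment}

Let $f(y;\eta)$, $\eta\in\RR$, be positive densities with respect to a $\sigma$-finite measure $\lambda$ on a Polish space. Suppose that $\ell(\eta,y)=\log f(y;\eta)$ is infinitely differentiable in $\eta$, with derivatives $\ell_j(\eta,y)$. Write $\EE_\eta$ for expectation under $f(\cdot\,;\eta)$. The following conditions are assumed throughout. The letters $c_0$ and $C$ denote positive constants free of $n$.

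\begin{condition}\label{condMoments}
Let $M_j(\eta,y)=\max_{1\le i\le j}\sup_{|t|\le2}|\ell_i(\eta+t,y)|$. For all $j,q\geq1$ there is a $C$ such that $\EE_\eta\{M_j(\eta,Y)^q\}\le Ce^{C|\eta|}$ for all $\eta$.
\end{condition}

\begin{condition}\label{condIdent}
Let $H(\eta,\eta')^2=\int\{f(y;\eta)^{1/2}-f(y;\eta')^{1/2}\}^2\lambda(dy)$. The ratio $H(\eta,\eta')/|\eta-\eta'|$ is bounded away from zero on bounded sets.
\end{condition}

The $n\times d$ matrix $X$ has independent standard normal entries and rows $x_i^\T$, and
\[
\log d/\log n\to a\in(0,1).
\]
The model asserts that, given $X$, the responses $Y_i$ are independent with densities $f(\cdot\,;\eta_i)$. Here $\eta_i=x_i^\T\theta$ and $\|\theta\|\le R$ for a fixed $R$. The remaining candidate variables form an $n\times p$ matrix $Z$ of independent standard normal entries, with $p\ge n$. Under the model $Z$ is independent of $(X,Y)$. Probabilities include the randomness of $X$ and $Z$.

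Fix $0<r<R$ and let $\pi_n=N(0,r^2I_d/d)$, a distribution for $\theta$ under which $\|\theta\|\to r$ in probability. It serves only to give a meaning to ``most coefficient vectors''. Write $P_*$ and $\EE_*$ for the limiting distribution of one observation, in which $\eta\sim N(0,r^2)$ and $Y\mid\eta\sim f(\cdot\,;\eta)$.

\subsection{Replication schemes}

A \emph{scheme} is any Markov kernel that produces replicates $Y^{(1)},\ldots,Y^{(m)}$ from $(X,Z,Y)$ without knowledge of $\theta$. The number $m\geq 1$ may depend on $n$. Put $Y^{(0)}=Y$. Let $\delta_n(\theta)$ be the total variation distance, under the model, between the law of $(X,Z,Y^{(0)},\ldots,Y^{(m)})$ and its law after a uniformly random permutation of the $m+1$ response vectors. The scheme is \emph{calibrated} if
\[
\sup_{\|\theta\|\le R}\delta_n(\theta)\to0 .
\]
Up to a factor of two, $\delta_n(\theta)$ is the distance to exchangeability of Barber and Janson (2022), averaged over the covariates. The definition does not mention a conditioning statistic. It covers exact and approximate conditioning, Markov chain constructions, and sampling from analytic approximations, whenever these are calibrated.

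Fix $0<\alpha<1$. For a statistic $t(y)$, which may also depend on $X$ and $Z$, the model is rejected if
\begin{equation}\label{eqRank}
\#\{c\in\{0,\ldots,m\}:t(Y^{(c)})\ge t(Y^{(0)})\}\le\alpha(m+1).
\end{equation}
Otherwise it enters the confidence set. Whatever the statistic, a true model enters with probability at least $1-\alpha-\delta_n(\theta)$.

\subsection{Departures from the model}

Let $z=(z_1,\ldots,z_n)^\T$ be a column of $Z$ chosen uniformly at random. The statistic may be told which column was chosen. The scheme is not told, since one set of replicates has to serve for all directions of departure.

Let $u(\eta,y)$ satisfy $\EE_\eta u=0$, $\EE_\eta u^4\le Ce^{C|\eta|}$ and $\EE_*u^2>0$. A \emph{local departure} with score $u$ and size $h>0$ is a sequence of conditional distributions for $Y$ given $(X,z)$ whose likelihood ratio $L_n$ against the model satisfies
\begin{equation}\label{eqLAN}
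\log L_n=\frac{h}{\sqrt n}\sum_{i=1}^nz_iu(\eta_i,Y_i)-\frac{h^2}{2}\EE_*u^2+o_p(1)
\end{equation}
under the model, whenever $\|\theta\|\to r$. The main example is an \emph{omitted variable}, for which the true predictor is $\eta_i+hz_i/\sqrt n$. In that case Taylor expansion and Condition \ref{condMoments} give \eqref{eqLAN} with $u=\ell_1$. The \emph{power} is the probability of \eqref{eqRank} under the departure.

\section{The co-sufficient information}\label{secMain}

\subsection{The power envelope}

Let $W_k(\eta,y)=\{\ell_2(\eta,y),\ldots,\ell_k(\eta,y)\}$, with $W_1$ empty. Define
\[
\II_k=\EE_*\bigl[\var\{u(\eta,Y)\mid\eta,W_k(\eta,Y)\}\bigr],
\]
so that $\EE_*u^2=\II_1\ge\II_2\ge\cdots$. Put $q_\alpha=\Phi^{-1}(1-\alpha)$. If $\theta$ were known, the most powerful test would have limiting power $\Phi(h\II_1^{1/2}-q_\alpha)$.

\begin{theorem}\label{thmMain}
In the setting of \S\ref{secSetting}, let $k\ge1$ be an integer.
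\begin{enumerate}
\item[(i)] Suppose that $a>1-1/k$. For every calibrated scheme there are sets $\Theta_n$ with $\pi_n(\Theta_n)\to1$ such that, for all $\theta_n\in\Theta_n$, all local departures and all sequences of statistics,
\[
\limsup_{n\to\infty}\ \mathrm{power}\le\Phi\bigl(h\II_k^{1/2}-q_\alpha\bigr).
\]
\item[(ii)] Suppose that $a<1-1/(k+1)$. The scheme of \S\ref{secConstruction} is calibrated. For every local departure with $\II_k>0$ and every $\epsilon>0$, there are a fixed $m$ and a sequence of statistics such that, whenever $\|\theta_n\|\to r$,
\[
\liminf_{n\to\infty}\ \mathrm{power}\ge\Phi\bigl(h\II_k^{1/2}-q_\alpha\bigr)-\epsilon .
\]
\end{enumerate}
\end{theorem}

The two parts determine the envelope for every $a\in(0,1)$ other than $1/2,2/3,3/4,\ldots$. When $\II_k=0$ the bound in (i) is $\alpha$, so the false model is retained as often as a true one is required to be. The distribution of the replicates in (ii) does not depend on $u$. A single separation is therefore optimal for all local departures.

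\subsection{What a replicate must reproduce}

The exponents have an informal explanation. Across the range of $\theta$ that the data cannot resolve, each linear predictor moves by about $(d/n)^{1/2}$. The term of order $j$ in the expansion of the log-likelihood then has a random part of size $n^{1/2}(d/n)^{j/2}$, which is large when $a>1-1/j$. Exchangeable data sets must have nearly proportional likelihood functions, so they must agree in this term. When $d^2$ is much larger than $n$, the tensors $x_i^{\otimes j}$ are far from linearly dependent, and discrepancies at different observations cannot cancel. The next theorem makes this precise without assuming calibration.

\begin{theorem}\label{thmRigid}
Suppose that $a>1/2$ and $\theta\sim\pi_n$, and that $Y$ follows the model. Let $\tilde Y$ be generated from $(X,Y)$ by any Markov kernel. Let $\bar\delta_n$ be the total variation distance between the laws of $(\theta,X,Y,\tilde Y)$ and $(\theta,X,\tilde Y,Y)$, and put
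\[
D_j=\sum_{i=1}^n\{\ell_j(\eta_i,\tilde Y_i)-\ell_j(\eta_i,Y_i)\}^2 .
\]
For every $j\ge2$ and $\epsilon>0$, uniformly over kernels,
\[
\pr\bigl(D_j>n^{j(1-a)+\epsilon}\bigr)\le\bar\delta_n+o(1).
\]
\end{theorem}

An independent copy of $Y$ would give $D_j$ of order $n$, unless $\ell_j$ is a function of $\eta$ alone. For $a>1-1/j$, a replicate can thus alter the $j$th derivatives appreciably only with a probability no larger, asymptotically, than its own failure of exchangeability.

\subsection{A cross-fitted separation}\label{secConstruction}

Suppose that $a<1-1/(k+1)$, and fix $\kappa$ with
\begin{equation}\label{eqKappa}
0<\kappa<\{(k+1)(1-a)-1\}/(2k+4).
\end{equation}
Divide the observations into halves $N_1$ and $N_2$. For $g=1,2$, let $\tilde\theta_g$ be an estimator computed from $N_g$, with values in the grid $n^{-1}\mathbb Z^d$, such that
\begin{equation}\label{eqPilot}
\|\tilde\theta_g\|\le R+1,\qquad\sup_{\|\theta\|\le R}\EE\|\tilde\theta_g-\theta\|^2\le Cd/n .
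\end{equation}
Such estimators exist by Lemma \ref{lemPilot}. Each observation receives its fitted predictor from the other half: $\hat\eta_i=x_i^\T\tilde\theta_{3-g}$ for $i\in N_g$. Let $\bar S_g$ be the score
\[
S_g=\sum_{i\in N_g}x_i\ell_1(\hat\eta_i,Y_i)
\]
rounded to the same grid. Let $O$ be the indicator that $\sup_{|t|\le1}|\ell_{k+1}(\hat\eta_i+t,Y_i)|>n^\kappa$ for some $i$. The conditioning statistic is
\[
T_k=(J,\hat W),\qquad J=(\tilde\theta_1,\tilde\theta_2,\bar S_1,\bar S_2,O),\qquad\hat W=\{W_k(\hat\eta_i,Y_i)\}_{i=1}^n .
\]
For given $X$, consider the measure
\[
\nu(dy)=\prod_{i=1}^nf\{y_i;\hat\eta_i(y)\}\lambda(dy_i).
\]
It does not involve $\theta$, and it is finite because the estimators take finitely many values. Let $\nu(\cdot\mid T_k)$ be its conditional distribution given $T_k$. The scheme draws the replicates independently from $\nu(\cdot\mid T_k)$ at the observed value of $T_k$.

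\begin{proposition}\label{propValid}
Let $P_\theta(\cdot\mid X,T_k)$ be the conditional distribution of $Y$ under the model. If $a<1-1/(k+1)$, then
\[
\sup_{\|\theta\|\le R}\EE\,\TV\{P_\theta(\cdot\mid X,T_k),\,\nu(\cdot\mid T_k)\}\to0 .
\]
Consequently the scheme is calibrated for any number of replicates.
\end{proposition}

The halves are used only to define $T_k$. All $n$ responses are resampled, and all are available to the test statistic.

\section{Calculations for particular models}\label{secModels}

\subsection{Exponential family regression}

Throughout this section dispersion and shape parameters are known, and the departure is an omitted variable unless otherwise stated. Conditions \ref{condMoments} and \ref{condIdent} hold for all the named families. Table \ref{tabMain} collects the results.

Let $\ell(\eta,y)=y\psi(\eta)-b(\eta)+b_0(y)$. With the canonical link $\psi(\eta)=\eta$, the derivatives of order two and above are free of $y$, and $\II_k=\II_1$ for every $k$. If $\psi$ is analytic and not affine, then $\ell_2=y\psi''(\eta)-b''(\eta)$ determines $y$ for almost every $\eta$. Hence $\II_2=0$ for every departure. This case includes probit and complementary log-log regression, and gamma and negative binomial regression with logarithmic link.

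The families that lose nothing can be described completely, by a criterion in which both separations appear.

\begin{proposition}\label{propExp}
Suppose that $\ell(\cdot,y)$ is real analytic for each $y$, and let $u=\ell_1$. Then $\II_k=\II_1$ for all $k$ if and only if
\[
f(y;\eta)=f(y;0)\exp[\eta S(y)-b\{\eta,A(y)\}]
\]
for a function $b$ and statistics $S$ and $A$ such that the distribution of $A(Y)$ does not depend on $\eta$.
\end{proposition}

\begin{table}[ht]
\caption{Efficiency $\II_k/\II_1$ of the best co-sufficient test for an omitted variable, with $d=n^{a+o(1)}$. Here $\varrho=2\EE_*\{e^\eta/(1+e^\eta)^2\}$.}\label{tabMain}
\begin{tabular}{|l|c|c|c|}
\hline
 & $a<1/2$ & $1/2<a<2/3$ & $2/3<a<1$\\
\hline
Normal, logistic, Poisson & 1 & 1 & 1\\
Probit, complementary log-log & 1 & 0 & 0\\
Gamma, negative binomial (log link) & 1 & 0 & 0\\
Weibull accelerated life & 1 & 0 & 0\\
Log-logistic accelerated life & 1 & 1 & 0\\
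Exponential, unit exponential censoring & 1 & $\varrho$ & $\varrho$\\
\hline
\end{tabular}
\end{table}

\subsection{Accelerated life models}

Let $y$ be the logarithm of a lifetime and put $e=y-\eta$. For Weibull lifetimes, with the scale of $y$ standardised, $\ell=e-\exp(e)$. Then $\ell_2=-\exp(e)$ determines $y$, and $\II_2=0$.

For log-logistic lifetimes,
\[
\ell_1=\tanh(e/2),\qquad\ell_2=-\tfrac12\operatorname{sech}^2(e/2),\qquad\ell_3=\ell_1\ell_2 .
\]
Thus $\ell_2$ determines $|e|$, and $\ell_3$ supplies the sign. For $1/2<a<2/3$ a calibrated scheme must essentially keep the magnitudes of the errors, but it may resample their signs. The score for an omitted variable is odd in $e$, so $\II_2=\II_1=1/3$. The score $e\tanh(e/2)-1$ for a variable acting on the dispersion is even, so for that departure $\II_2=0$. Beyond $a=2/3$ the signs are fixed too, and $\II_3=0$ for every departure.

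Censoring can leave part of the information available. Suppose that lifetimes are exponential with rate $e^\eta$ and are censored at independent unit exponential times. Write $y_1$ for the observed time and $y_2$ for the failure indicator. Then $\ell_1=y_2-y_1e^\eta$ and $\ell_j=-y_1e^\eta$ for $j\ge2$. Given $\eta$, the indicator is independent of the time and has mean $e^\eta/(1+e^\eta)$. Hence $\II_1=1/2$, while $\II_k=\EE_*\{e^\eta/(1+e^\eta)^2\}$ for all $k\ge2$.

\subsection{Every step occurs}

Let $Y\sim N\{\psi(\eta),I_q\}$ with $\psi(\eta)=(e^\eta,e^{2\eta},\ldots,e^{q\eta})^\T$. The conditional variance of $\ell_1$ given $W_k$ is the squared distance from $\psi'$ to the span of $\psi'',\ldots,\psi^{(k)}$. This is
\[
\min\Bigl\{\sum_{i=1}^qi^2e^{2i\eta}P(i)^2:\ P\text{ a polynomial of degree less than }k,\ P(0)=1\Bigr\}.
\]
For $k\le q$ the minimum equals $1/\sum_{j<k}P_j(0)^2$, where $P_0,P_1,\ldots$ are the orthonormal polynomials for the weights $i^2e^{2i\eta}$ on $\{1,\ldots,q\}$. Their zeros lie in $[1,q]$, so $P_j(0)\ne0$. For $k=q+1$ the minimum is zero. Therefore
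\[
\II_1>\II_2>\cdots>\II_q>\II_{q+1}=0,
\]
and the envelope drops strictly at each of $a=1/2,2/3,\ldots,q/(q+1)$.

\section{Implications for confidence sets of models}\label{secSets}

\subsection{Retention of a clearly false model}

Theorem \ref{thmMain} concerns effects of order $n^{-1/2}$. For a scheme built from the postulated model alone, the failure can extend to much larger effects.

\begin{proposition}\label{propWeibull}
Consider the Weibull model with $a>1/2$, and a calibrated scheme that uses only $(X,Y)$. Suppose that the true predictor is $\eta_i+n^{-b}z_i$, where $b>\max(1/4,1-a)$. There are sets $\Theta_n$ with $\pi_n(\Theta_n)\to1$ such that, for all $\theta_n\in\Theta_n$ and all statistics, the model omitting $z$ enters the confidence set with probability at least $1-\alpha-o(1)$.
\end{proposition}

The proposition allows $b<1/2$. Let $\hat e$ be the least squares residual vector of $Y$ on $X$. Then $n^{-1/2}z^\T\hat e$ is of order $n^{1/2-b}$, whereas the same quantity is $O_p\{(\log p)^{1/2}\}$ uniformly over the other columns of $Z$. If $p$ is polynomial in $n$, simple screening identifies the omitted variable with probability tending to one. The model is nevertheless retained, because the replicates carry the same evidence against it as the data.

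\subsection{The ancillary separation}

Suppose that $Y=X\theta+\varepsilon$ under the model, where the errors are independent of $X$ and of each other, with a known common distribution of finite variance. Let $P_X$ be the projection onto the columns of $X$. The residual $\hat e=(I-P_X)Y$ is ancillary, and is equivalent to the statistic that Battey, Rasines and Tang (2025) propose for accelerated life models. Simulate independent error vectors $\varepsilon^{(1)},\ldots,\varepsilon^{(m)}$, and rank a function of $\hat e$ among its values at $(I-P_X)\varepsilon^{(c)}$, as in \eqref{eqRank}. The resulting test has level at most $\alpha$ in finite samples.

\begin{proposition}\label{propAncillary}
In this location model, consider any $a\in(0,1)$ and any local departure whose score is a function of $y-\eta$. For every $\epsilon>0$ there are a fixed $m$ and a sequence of statistics for which the ancillary test has limiting power at least $\Phi(h\II_1^{1/2}-q_\alpha)-\epsilon$ whenever $\|\theta_n\|\to r$.
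\end{proposition}

There is no conflict with Theorem \ref{thmMain}, since here only the residuals are made exchangeable. The ancillary test calibrates the statistics that are invariant under $y\mapsto y+X\theta$. The loss $\II_1-\II_k$ is the price of calibrating all the others as well.

\section{Closing discussion}

In fixed dimension every regular model is locally an exponential family, and co-sufficient assessment loses nothing to first order against the departures considered here. When the dimension grows as a power of $n$, exchangeability requires each observation to keep some of its own log-likelihood derivatives. Only the variation left after fixing them is available for assessing the model. Computing $\II_k$ indicates in advance whether co-sufficient sampling is worth attempting. Where it is zero, one must turn to an ancillary separation, to sample splitting, or to a calibration specific to the chosen statistic.

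The results have several limitations. The covariates are Gaussian, and calibration is averaged over them; designs with repeated rows have exact permutation symmetries and are not covered. Dispersion is known, although part (i) of Theorem \ref{thmMain} applies a fortiori when it is not. At a critical exponent $a=1-1/k$, the theorem places the envelope only between the values for $\II_k$ and $\II_{k-1}$. Finally, the scheme of \S\ref{secConstruction} shows what is statistically possible, and we give no efficient algorithm for sampling from it.

\appendix

\section{Proofs and derivations}

We use without further comment a consequence of Condition \ref{condMoments} and Markov's inequality: for every $j$ and $\kappa>0$, $\max_iM_j(\eta_i,Y_i)\le n^\kappa$ with probability tending to one, uniformly in $\|\theta\|\le R$.

\subsection{Proof of Theorem \ref{thmRigid}}

Fix $0<\kappa<\epsilon/(2j+2)$, and put $s=n^{-1/2-\kappa}$ and $\tau=n^{(a-1)/2}$. Choose an integer $K>j$ such that $n^{1+2\kappa}\tau^{K-j}\to0$. None of the bounds below depends on the kernel.

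\emph{Step 1: localisation.} For large $n$ we have $s^2<r^2/d$. We may therefore write $\theta=\theta_0+s\xi$, where $\theta_0\sim N\{0,(r^2/d-s^2)I_d\}$ and $\xi\sim N(0,I_d)$ are independent. Put $\zeta_i=x_i^\T\theta_0$ and $t_i=sx_i^\T\xi$, so that $\eta_i=\zeta_i+t_i$. Let $\mathcal C=(X,\theta_0,Y,\tilde Y)$. Since the kernel does not involve $\theta$, the conditional density of $\xi$ given $\mathcal C$ is $\mu_Y$, where
\[
\mu_y(\xi)\propto\exp\Bigl\{-\tfrac12\|\xi\|^2+\sum_i\ell(\zeta_i+t_i,y_i)\Bigr\}.
\]

\emph{Step 2: the consequence of exchangeability.} Let $Q$ be the law of $(\mathcal C,\xi)$, and $Q'$ its image when $Y$ and $\tilde Y$ are interchanged. Given $\theta$, the pair $(\theta_0,\xi)$ is independent of $(X,Y,\tilde Y)$, so $\TV(Q,Q')=\bar\delta_n$. Let $w$ and $w'$ be the densities of $\mathcal C$ under $Q$ and $Q'$ with respect to a common measure. On $\{w>0\}$ the log-likelihood ratio is
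\begin{equation}\label{eqLambda}
\Lambda=\log\frac{w'\mu_{\tilde Y}(\xi)}{w\mu_Y(\xi)}=\sum_ig_i(t_i)+c(\mathcal C),\qquad g_i(t)=\ell(\zeta_i+t,\tilde Y_i)-\ell(\zeta_i+t,Y_i),
\end{equation}
where $c(\mathcal C)\in[-\infty,\infty)$ is free of $\xi$. Markov's inequality gives $Q(\Lambda>\log n)\le1/n$. The event
\[
\{w>0,\ \Lambda<-\log n\}\cup\{\max_iM_K(\eta_i,\tilde Y_i)>n^\kappa\}
\]
has $Q'$-probability $o(1)$, because $\tilde Y$ follows the model under $Q'$. Its $Q$-probability is therefore at most $\bar\delta_n+o(1)$.

Let $E=\{\xi:\max_i|t_i|\le\tau\}$ and $E'=\{\xi:\max_i|t_i|\le\tau/2\}$. Call $\mathcal C$ \emph{regular} if
\begin{enumerate}
\item[(a)] $\|X\|^2\le9n$, $\max_i\|x_i\|^2\le2d$, and the matrix with entries $(x_i^\T x_{i'})^j$ has smallest eigenvalue at least $c_0d^j$;
\item[(b)] for every $i$, the first $K$ derivatives of $\ell(\zeta_i+\cdot\,,Y_i)$ and $\ell(\zeta_i+\cdot\,,\tilde Y_i)$ are bounded by $n^\kappa$ on $[-1,1]$;
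\item[(c)] $\mu_Y(E')\ge1/2$.
\end{enumerate}
Property (a) has probability tending to one by Lemma \ref{lemDesign}. Given such an $X$, each $t_i$ is normal with standard deviation at most $\tau n^{-\kappa+o(1)}$. Hence $Q(\xi\in E')\to1$, and (c) has probability tending to one by Markov's inequality. Property (b) holds if $\xi\in E$ and all of $M_K(\eta_i,Y_i)$ and $M_K(\eta_i,\tilde Y_i)$ are at most $n^\kappa$. Thus
\begin{equation}\label{eqGood}
Q(\mathcal C\text{ regular},\ \xi\in E,\ |\Lambda|\le\log n)\ge1-\bar\delta_n-o(1).
\end{equation}
From now on fix a regular $\mathcal C$ for which $c(\mathcal C)$ is finite.

\emph{Step 3: a log-concave majorant.} Multiply the second derivative of $\ell(\zeta_i+\cdot\,,Y_i)$ by a smooth cut-off that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$, and integrate twice. This gives a smooth function $\bar\ell_i$ that agrees with $\ell(\zeta_i+\cdot\,,Y_i)$ on $[-1/2,1/2]$ and has $|\bar\ell_i''|\le n^\kappa$ everywhere. Let $\bar\mu$ be the probability density proportional to $e^{-V}$, where $V(\xi)=\|\xi\|^2/2-\sum_i\bar\ell_i(t_i)$. For large $n$,
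\[
\|\nabla^2V-I\|\le s^2n^\kappa\|X\|^2\le9n^{-\kappa}\le1/2,\qquad\bar\mu(\cdot\mid E)=\mu_Y(\cdot\mid E).
\]
Let $\chi=\min\{1,(2-2\max_i|t_i|/\tau)_+\}$. This equals one on $E'$ and zero off $E$, and its Lipschitz constant is $\omega_n\le n^{-\kappa+o(1)}$. Since $\nabla^2V\succeq I/2$, the Poincar\'e inequality $\var(\chi)\le2\EE\|\nabla\chi\|^2$ holds under $\bar\mu$ (Bakry et al., 2014, \S4.8). Therefore
\[
\bar\mu(E')\bar\mu(E^c)\le\var_{\bar\mu}(\chi)\le2\omega_n^2\,\bar\mu(E).
\]
By (c), $\bar\mu(E')/\bar\mu(E)=\mu_Y(E')/\mu_Y(E)\ge1/2$. So $\bar\mu(E^c)\le4\omega_n^2\le1/2$ for large $n$, and for every Borel set $B$,
\begin{equation}\label{eqMajorant}
\mu_Y(B\cap E)\le\bar\mu(B\mid E)\le2\bar\mu(B).
\end{equation}

\emph{Step 4: reduction to a polynomial.} Let $p_i$ be the Taylor polynomial of $g_i$ at zero, of degree $K-1$, and put $P(\xi)=\sum_ip_i(t_i)$. By (b) and the choice of $K$, for $\xi\in E$ and large $n$,
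\begin{equation}\label{eqTaylor}
\Bigl|\sum_ig_i(t_i)-P(\xi)\Bigr|\le1,\qquad D_j=\sum_ig_i^{(j)}(t_i)^2\le2\sum_ip_i^{(j)}(t_i)^2+1 .
\end{equation}

Suppose first that $\var_{\bar\mu}(P)>n^\kappa$. Theorem 8 of Carbery and Wright (2001) states that a polynomial $F$ of degree at most $K$ satisfies $\pr(|F|\le v)\le CK\{v/(\EE F^2)^{1/2}\}^{1/K}$ under any log-concave distribution, with $C$ absolute. Apply this to $F=P+c(\mathcal C)$. By \eqref{eqLambda}, \eqref{eqMajorant} and \eqref{eqTaylor},
\[
\mu_Y(\xi\in E,\ |\Lambda|\le\log n)\le2CK\{(1+\log n)n^{-\kappa/2}\}^{1/K}\to0 .
\]

Suppose instead that $\var_{\bar\mu}(P)\le n^\kappa$. The sum of squares of the partial derivatives of order $j$ is
\[
\|\nabla^jP\|^2=s^{2j}\sum_{i,i'}p_i^{(j)}(t_i)p_{i'}^{(j)}(t_{i'})(x_i^\T x_{i'})^j\ge c_0(s^2d)^j\sum_ip_i^{(j)}(t_i)^2,
\]
by (a). Lemma \ref{lemReverse} bounds its expectation under $\bar\mu$ by $(3K/2)^jn^\kappa$. Hence
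\[
\EE_{\bar\mu}\sum_ip_i^{(j)}(t_i)^2\le n^{j(1-a)+(2j+1)\kappa+o(1)} .
\]
Markov's inequality, \eqref{eqMajorant} and \eqref{eqTaylor} give $\mu_Y(\xi\in E,\ D_j>n^{j(1-a)+\epsilon})\to0$.

In both cases the conditional probability that $\xi\in E$, $|\Lambda|\le\log n$ and $D_j>n^{j(1-a)+\epsilon}$ tends to zero, uniformly over regular $\mathcal C$. Together with \eqref{eqGood}, this proves the theorem. \qed

\begin{lemma}\label{lemDesign}
If $1/2<a<1$ and $j\ge2$, property {\rm(a)} holds with $c_0=2^{-j-1}$ with probability tending to one.
\end{lemma}

\begin{proof}
Standard Gaussian bounds give $\|X\|\le3\sqrt n$ and $d/2\le\|x_i\|^2\le2d$ for all $i$, with probability tending to one. Let $G$ be the Gram matrix of the unit vectors $x_i/\|x_i\|$, and let $G^{\circ j}$ be its $j$th entrywise power. Lemma 2.1 of Bandeira et al.~(2024) states that
\[
\|G^{\circ2}-\EE G^{\circ2}\|\le C(1/d+\sqrt n/d+n/d^2)
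\]
with probability at least $1-1/n-2e^{-n/C}$. Since $\EE G^{\circ2}\succeq(1-1/d)I$ and $n/d^2\to0$, we obtain $G^{\circ2}\succeq I/2$. By the Schur product theorem, $G^{\circ j}-I/2=(G^{\circ2}-I/2)\circ G^{\circ(j-2)}$ is positive semi-definite. Multiplying rows and columns by $\|x_i\|^j$ completes the proof.
\end{proof}

The next lemma is standard when the measure is Gaussian. The general case follows from Bochner's identity.

\begin{lemma}\label{lemReverse}
Let $V$ be smooth with $I/2\preceq\nabla^2V\preceq LI$, and let $P$ be a polynomial of degree at most $K$. Under the probability density proportional to $e^{-V}$,
\[
\EE\|\nabla^jP\|^2\le(KL)^j\var(P)\qquad(1\le j\le K).
\]
\end{lemma}

\begin{proof}
Let $\mathcal LF=\Delta F-\nabla V^\T\nabla F$. For polynomials $F$, integration by parts gives $\EE\|\nabla F\|^2=-\EE(F\mathcal LF)$ and
\[
\EE(\mathcal LF)^2=\EE\|\nabla^2F\|^2+\EE(\nabla F^\T\nabla^2V\nabla F)\le\EE\|\nabla^2F\|^2+L\,\EE\|\nabla F\|^2,
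\]
where $\|\nabla^2F\|^2$ is the sum of squared entries. Put $b_0=\var(P)$ and $b_j=\EE\|\nabla^jP\|^2$. Sum these relations over the partial derivatives $F$ of $P-\EE P$ of order $j-1$, and apply the Cauchy--Schwarz inequality. The result is $b_j^2\le b_{j-1}(b_{j+1}+Lb_j)$. As $b_{K+1}=0$, downward induction gives $b_j\le(K-j+1)Lb_{j-1}$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{propValid}}

All limits are uniform in $\|\theta\|\le R$. Put $e_i=\eta_i-\hat\eta_i$ and $\tau=n^{(a-1)/2+\kappa}$, so that $\tau\le1$ by \eqref{eqKappa}. Let $\Omega_g=\{\max_{i\in N_g}|e_i|\le\tau\}$ and $\Omega=\Omega_1\cap\Omega_2\cap\{O=0\}$. For fixed $\theta$, the event $\Omega$ is determined by $(X,T_k)$.

Given the other half of the data, $e_i$ is $N(0,\|\theta-\tilde\theta_{3-g}\|^2)$ for $i\in N_g$. So \eqref{eqPilot} gives $\pr(\Omega_g)\to1$. On $\Omega_1\cap\Omega_2$, the event $O=1$ implies $\max_iM_{k+1}(\eta_i,Y_i)>n^\kappa$. Hence $\pr(\Omega)\to1$.

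Define the truncated remainder
\[
\rho_i(y)=\Bigl\{\ell(\eta_i,y)-\ell(\hat\eta_i,y)-\sum_{j=1}^k\ell_j(\hat\eta_i,y)\frac{e_i^j}{j!}\Bigr\}\,\ind\Bigl\{\sup_{|t|\le1}|\ell_{k+1}(\hat\eta_i+t,y)|\le n^\kappa\Bigr\}
\]
and its mean $\bar\rho_i=\int\rho_i(y)f(y;\eta_i)\lambda(dy)$, computed with $\hat\eta_i$ held fixed. Put
\[
G_g=\sum_{i\in N_g}\{\rho_i(Y_i)-\bar\rho_i\},\qquad G_0=\sum_{g=1}^2(\theta-\tilde\theta_{3-g})^\T(S_g-\bar S_g),\qquad G=G_0+G_1+G_2 .
\]
The rounded linear terms, the Taylor terms of orders $2,\ldots,k$, and the $\bar\rho_i$ are all functions of $(\theta,X,T_k)$. On $\Omega$, the density of $Y$ given $X$ with respect to $\nu$ is therefore
\[
\exp\Bigl[\sum_i\{\ell(\eta_i,Y_i)-\ell(\hat\eta_i,Y_i)\}\Bigr]=\exp\{c(\theta,X,T_k)+G\}.
\]
It follows that, on $\Omega$, $\nu(\cdot\mid T_k)$ has density $e^{-G}/\EE(e^{-G}\mid X,T_k)$ with respect to $P_\theta(\cdot\mid X,T_k)$. Any positive integrable $F$ satisfies $\EE|F/\EE F-1|\le2\EE|F-1|$. Thus
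\begin{equation}\label{eqTV}
\EE\,\TV\{P_\theta(\cdot\mid X,T_k),\nu(\cdot\mid T_k)\}\le\pr(\Omega^c)+\EE(|e^{-G}-1|\ind_\Omega).
\end{equation}

We have $|G_0|\le C\sqrt d/n\to0$. Condition on $X$ and on the responses outside $N_g$. This determines $\Omega_g$. On $\Omega_g$, the sum $G_g$ has independent centred terms, and $|\rho_i|\le n^\kappa\tau^{k+1}$. Hoeffding's lemma gives, for all real $t$,
\[
\EE(e^{tG_g}\ind_{\Omega_g})\le\exp(t^2v_n/2),\qquad v_n=n^{1+2\kappa}\tau^{2k+2}.
\]
By \eqref{eqKappa}, $v_n\to0$. So $G\ind_\Omega\to0$ in probability, and $\EE(e^{-2G}\ind_\Omega)$ is bounded by the Cauchy--Schwarz inequality. The right side of \eqref{eqTV} therefore tends to zero.

Replacing $Y$ by a further draw from $\nu(\cdot\mid T_k)$ makes the $m+1$ vectors exactly exchangeable given $(X,Z)$. Hence $\delta_n(\theta)$ is at most twice the left side of \eqref{eqTV}. \qed

\begin{lemma}\label{lemPilot}
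There are estimators with values in $n^{-1}\mathbb Z^d$ satisfying \eqref{eqPilot}.
\end{lemma}

\begin{proof}
Integrating $\partial_\eta f^{1/2}=\ell_1f^{1/2}/2$ and using Condition \ref{condMoments} gives
\begin{equation}\label{eqHellinger}
H(\eta,\eta')\le C|\eta-\eta'|e^{C(|\eta|+|\eta'|)} .
\end{equation}
The squared Hellinger distance between the laws of one pair $(x,Y)$ at $\theta$ and $\theta'$ is $\EE H(x^\T\theta,x^\T\theta')^2$. On the ball of radius $R$ this is at most $C\|\theta-\theta'\|^2$, by \eqref{eqHellinger}. For a large constant $L$, the Cauchy--Schwarz inequality shows that the event $\max(|x^\T\theta|,|x^\T\theta'|)>L$ contributes at most half of $\EE\{x^\T(\theta-\theta')\}^2$. Condition \ref{condIdent} then gives the lower bound $c_0\|\theta-\theta'\|^2$.

For all $\epsilon>0$ and $v\ge2$, every Hellinger ball of radius $v\epsilon$ in the model is therefore covered by $(Cv)^d$ balls of radius $\epsilon$. Under this covering condition there is an estimator, with values in the model, whose squared Hellinger risk from $n$ observations is uniformly at most $Cd/n$ (Le Cam, 1973; Birg\'e, 1983). Apply it to each half and round to the grid, which moves it by at most $\sqrt d/n$.
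\end{proof}

\subsection{Proof of Theorem \ref{thmMain}(i)}\label{appConverse}

Probabilities refer to the model. Let $\tilde Y$ be one of $Y^{(1)},\ldots,Y^{(m)}$, chosen uniformly at random. After averaging over $Z$, it is generated from $(X,Y)$ by a Markov kernel. Interchanging $Y$ and $\tilde Y$ changes the law of $(X,Y,\tilde Y)$ by at most $2\delta_n(\theta)$. Since $\pi_n(\|\theta\|>R)\to0$, we have $\bar\delta_n\to0$. Put
\[
e_n(\theta)=\EE\min\Bigl(1,\frac1n\sum_{j=2}^kD_j\Bigr)+\bigl|\|\theta\|-r\bigr|,
\]
where the expectation is at $\theta$ and the sum is empty if $k=1$. As $k(1-a)<1$, Theorem \ref{thmRigid} gives $\int e_n\,d\pi_n\to0$. Let $\Theta_n$ be the set where $e_n\le(\int e_n\,d\pi_n)^{1/2}$. Then $\pi_n(\Theta_n)\to1$. Fix any $\theta_n\in\Theta_n$.

\emph{Step 1: part of the score is common to all replicates.} Let $\bar u=\EE_*(u\mid\eta,W_k)$, which inherits the fourth moment bound on $u$ for almost every $\eta$. Let $\bar u_M$ be its truncation to $[-M,M]$. Take an index $i$ uniformly at random. The laws of $\{\eta_i,W_k(\eta_i,Y_i)\}$ and $\{\eta_i,W_k(\eta_i,\tilde Y_i)\}$ converge in total variation to the same limit. The distance between these two vectors tends to zero in probability, because $e_n(\theta_n)\to0$. By Lemma \ref{lemLusin},
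\[
\frac1n\sum_i\EE\{\bar u_M(\eta_i,\tilde Y_i)-\bar u_M(\eta_i,Y_i)\}^2\to0 .
\]
The average $n^{-1}\sum_i(\bar u-\bar u_M)^2(\eta_i,Y_i)$ exceeds $\epsilon$ with probability at most $C/(\epsilon M^2)$. The same holds for $\tilde Y$, with $2\delta_n(\theta_n)$ added. So the vector $\Delta$ with entries $\bar u(\eta_i,\tilde Y_i)-\bar u(\eta_i,Y_i)$ satisfies $\|\Delta\|^2=o_p(n)$.

The choice of the column $z$ is independent of $(Z,\Delta)$. The average of $(z^\T\Delta)^2/n$ over that choice is at most $\|Z\|^2\|\Delta\|^2/(pn)$, and $\|Z\|^2=O_p(p)$ because $p\ge n$. Put
\[
A_c=n^{-1/2}\sum_iz_i\bar u(\eta_i,Y_i^{(c)}).
\]
We have shown that $(m+1)^{-1}\sum_c\EE\min(1,|A_c-A_0|)\to0$.

\emph{Step 2: the level holds conditionally on that part.} Let $\phi_c$ be the indicator of \eqref{eqRank} with $Y^{(c)}$ in the role of $Y^{(0)}$. Then $\sum_c\phi_c\le\alpha(m+1)$. For a Lipschitz function $\chi:\RR\to[0,1]$, calibration and Step 1 give
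\begin{equation}\label{eqCondLevel}
\EE\{\phi_0\chi(A_0)\}\le\frac1{m+1}\sum_{c=0}^m\EE\{\phi_c\chi(A_c)\}+\delta_n(\theta_n)\le\alpha\,\EE\chi(A_0)+o(1).
\end{equation}

\emph{Step 3: passage to the limit.} Let $B_0=n^{-1/2}\sum_iz_i(u-\bar u)(\eta_i,Y_i)$. By the central limit theorem, $(A_0,B_0)$ converges in distribution to a pair $(A,B)$ of independent centred normal variables, with variances $\II_1-\II_k$ and $\II_k$. Take a subsequence along which the power tends to its upper limit and $(\phi_0,A_0,B_0)$ converges in distribution to some $(\phi,A,B)$. By \eqref{eqCondLevel}, $\EE(\phi\mid A)\le\alpha$ almost surely.

By \eqref{eqLAN}, $L_n$ converges jointly to $\exp\{h(A+B)-h^2\II_1/2\}$, which has mean one. The scheme is the same kernel under the model and under the departure, so $L_n$ is also the likelihood ratio for the data together with the replicates. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the power tends to
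\[
\EE\Bigl[e^{hA-h^2(\II_1-\II_k)/2}\,\EE\bigl(\phi\,e^{hB-h^2\II_k/2}\mid A\bigr)\Bigr].
\]
The Neyman--Pearson lemma bounds the inner expectation by $\Phi(h\II_k^{1/2}-q_\alpha)$, and the outer factor has mean one. \qed

\begin{lemma}\label{lemLusin}
Let $\zeta_n$ and $\zeta_n'$ be random elements of a Polish space whose laws converge in total variation to a common limit, and whose distance tends to zero in probability. Then $\EE\{F(\zeta_n)-F(\zeta_n')\}^2\to0$ for every bounded measurable $F$.
\end{lemma}

\begin{proof}
The claim is clear for bounded Lipschitz functions, and these are dense in $L^2$ of the limit law. Convergence in total variation transfers the approximation error to $\zeta_n$ and $\zeta_n'$.
\end{proof}

\subsection{Proof of Theorem \ref{thmMain}(ii)}

Calibration is Proposition \ref{propValid}. Let $u_M$ be the truncation of $u$ to $[-M,M]$, and put $v=u_M-\EE_*(u_M\mid\eta,W_k)$. After setting $v(\eta,\cdot)=0$ on a null set of $\eta$, we have
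\begin{equation}\label{eqCentred}
\EE_\eta\{v(\eta,Y)\mid W_k(\eta,Y)\}=0\quad\text{for every }\eta .
\end{equation}
Put $\sigma^2=\EE_*v^2$ and $\beta=\EE_*(uv)$. Both tend to $\II_k$ as $M\to\infty$. Take the statistic
\[
t(y)=\sum_iz_iv\{\hat\eta_i(y),y_i\}.
\]
The replicates have the same fitted predictors as the data. Thus $t(Y^{(c)})=z^\T V^{(c)}$, where $V_i^{(c)}=v(\hat\eta_i,Y_i^{(c)})$. Let $U_i=u(\eta_i,Y_i)$. By Lemma \ref{lemGram}, it suffices to prove that for fixed $m$ and $M$, in probability under the model,
\begin{equation}\label{eqGram}
n^{-1}V^{(c)\T}V^{(c')}\to\sigma^2\ind(c=c'),\qquad n^{-1}U^\T V^{(c)}\to\beta\,\ind(c=0).
\end{equation}
In doing so we may assume, by Proposition \ref{propValid}, that the replicates are drawn from $P_\theta(\cdot\mid X,T_k)$. The vectors $Y^{(0)},\ldots,Y^{(m)}$ are then independent and identically distributed given $(X,T_k)$.

\emph{Step 1: products involving one response vector.} Given $X$, the fitted value $\hat\eta_i$ is independent of $Y_i$. By \eqref{eqPilot} and \eqref{eqHellinger}, uniformly in $i$,
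\begin{equation}\label{eqClose}
\EE\,\TV\{f(\cdot\,;\eta_i),f(\cdot\,;\hat\eta_i)\}\to0 .
\end{equation}
For $i\in N_g$, the conditional law of $\hat\eta_i$ given $\tilde\theta_{3-g}$ is $N(0,\|\tilde\theta_{3-g}\|^2)$, and $\|\tilde\theta_{3-g}\|\to r$ in probability. Hence the laws of $(\hat\eta_i,Y_i)$ and $(\eta_i,Y_i)$ both converge to $P_*$ in total variation. Lemma \ref{lemLusin} gives $\EE\{v(\hat\eta_i,Y_i)-v(\eta_i,Y_i)\}^2\to0$. The law of large numbers now yields $n^{-1}\|V^{(c)}\|^2\to\sigma^2$ and $n^{-1}U^\T V^{(0)}\to\beta$.

\emph{Step 2: products involving two response vectors.} The remaining limits in \eqref{eqGram} follow from the next claim, applied with $Y^{(c)}$ in the role of $Y$ and with $b=V^{(c')}$ or $b=U$. If a random vector $b$ is conditionally independent of $Y$ given $(X,T_k)$, and $\|b\|^2=O_p(n)$, then $b^\T V^{(0)}=o_p(n)$.

To prove the claim, note that $\|S_1\|$ and $\|S_2\|$ are at most $n^2$ with probability tending to one. On that event $J$ lies in a non-random set $\mathcal J$ with $\log|\mathcal J|=O(d\log n)=o(n)$.

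Fix $\iota\in\mathcal J$. Let $\hat\eta_i^\iota$ be the predictors that $\iota$ specifies, which are functions of $X$ alone. Put
\[
W_i^\iota=W_k(\hat\eta_i^\iota,Y_i),\qquad V_i^\iota=v(\hat\eta_i^\iota,Y_i),\qquad\bar V_i^\iota=\EE(V_i^\iota\mid X,W_i^\iota).
\]
Let $b^\iota$ be drawn, with fresh randomness, from the conditional law of $b$ given $(X,T_k)$, evaluated at $T_k=(\iota,W^\iota)$. We do not condition on the event $J=\iota$. Given $(X,W^\iota,b^\iota)$, the variables $V_i^\iota-\bar V_i^\iota$ are therefore independent, centred and bounded. For fixed $L$ and $\epsilon$, Hoeffding's inequality gives
\[
\pr\{|b^{\iota\T}(V^\iota-\bar V^\iota)|>\epsilon n,\ \|b^\iota\|^2\le Ln\}\le2e^{-c_0n}.
\]
On the event $J=\iota$ we have $V^\iota=V^{(0)}$, and $b^\iota$ has the same conditional law as $b$ given $(X,Y)$. A union bound over $\mathcal J$ shows that $b^\T(V^{(0)}-\bar V^J)=o_p(n)$.

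It remains to bound $\bar V^J$. Condition on $X$ and on the half of the data not containing $i$, which fixes $\hat\eta_i$ and leaves $Y_i$ with density $f(\cdot\,;\eta_i)$. The conditional mean of $|\bar V_i^J|$ is
\[
\sup_{|\chi|\le1}\EE_{\eta_i}\bigl[v(\hat\eta_i,Y)\chi\{W_k(\hat\eta_i,Y)\}\bigr]\le2\sup|v|\,\TV\{f(\cdot\,;\eta_i),f(\cdot\,;\hat\eta_i)\},
\]
because the same expectation under $f(\cdot\,;\hat\eta_i)$ vanishes by \eqref{eqCentred}. By \eqref{eqClose} and boundedness, $\|\bar V^J\|^2=o_p(n)$. Hence $b^\T\bar V^J=o_p(n)$, which proves the claim. Choosing $M$ and then $m$ large completes the proof. \qed

\begin{lemma}\label{lemGram}
Suppose that the values ranked in \eqref{eqRank} are $z^\T V^{(0)},\ldots,z^\T V^{(m)}$, where the $V^{(c)}$ are generated from $(X,Y)$ by a Markov kernel. Suppose that \eqref{eqGram} holds with $\sigma>0$. For fixed $m$ the power converges, and its limit tends to $\Phi(h\beta/\sigma-q_\alpha)$ as $m\to\infty$.
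\end{lemma}

\begin{proof}
Under the model, $z$ is standard normal and independent of $U$ and the $V^{(c)}$. Their inner products with $n^{-1/2}z$ are conditionally normal, with limiting covariances given by \eqref{eqGram} and by $n^{-1}\|U\|^2\to\II_1$. By \eqref{eqLAN} and Le Cam's third lemma, under the departure the values $n^{-1/2}z^\T V^{(c)}$ converge to independent $N\{h\beta\,\ind(c=0),\sigma^2\}$ variables. Ties have probability zero in the limit, so the power converges. As $m\to\infty$, the empirical $1-\alpha$ quantile of the last $m$ limiting variables tends to $\sigma q_\alpha$.
\end{proof}

\subsection{Proof of Proposition \ref{propExp}}

For a measurable set $B$, Condition \ref{condMoments} and Fubini's theorem show that $\int_Bf(y;\eta)\lambda(dy)$ has continuous derivative $\EE_\eta(\ell_1\ind_B)$. A statistic $A$ is therefore ancillary if and only if $\EE_\eta(\ell_1\mid A)=0$ for almost every $\eta$. Also, $\II_k=\II_1$ if and only if $\EE_*(\ell_1\mid\eta,W_k)=0$.

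If $f$ has the stated form, then $W_k$ is a function of $(\eta,A)$, and so $\II_k=\II_1$ for all $k$.

Conversely, suppose that $\II_k=\II_1$ for all $k$, and let $W_\infty=(\ell_2,\ell_3,\ldots)$. By martingale convergence, $\EE_\eta\{\ell_1\mid W_\infty(\eta,Y)\}=0$ for almost every $\eta$. Put $A(y)=W_\infty(0,y)$ and $S(y)=\ell_1(0,y)$. By analyticity, $W_\infty(\eta,y)=W_\infty(\eta,y')$ if and only if $\ell(\cdot,y)-\ell(\cdot,y')$ is affine. Thus $W_\infty(\eta,\cdot)$ and $A$ have the same level sets. Borel maps between Polish spaces that have the same level sets generate the same $\sigma$-field (Blackwell, 1956), so $A$ is ancillary. Finally, $\ell(\eta,y)-\ell(0,y)-\eta S(y)$ is constant on the level sets of $A$, which gives the stated form. \qed

\subsection{Proof of Proposition \ref{propWeibull}}

Put $\gamma=n^{-b}$ and $w_i=\exp(Y_i-\eta_i)=-\ell_2(\eta_i,Y_i)$. Define $\tilde Y$ and $\phi_c$ as in \S\ref{appConverse}. Since $b>1-a$, Theorem \ref{thmRigid} provides sets $\Theta_n\subset\{\|\theta\|\le R\}$, with $\pi_n(\Theta_n)\to1$, on which $\EE\min(1,\gamma^2D_2)\to0$ uniformly under the model.

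Under the model the $w_i$ are unit exponential. Under the departure they are exponential with rates $e^{-\gamma z_i}$. In both cases they are independent of $X$. Conditioning each $z_i$ on $|z_i|\le\log n$ changes their joint law by $o(1)$. After this conditioning, let $\omega$ and $\omega'$ be independent copies of $e^{-\gamma z_i}-1$. The $\chi^2$ divergence of the law of $w_i$ from the unit exponential is
\[
\EE\{\omega\omega'/(1+\omega+\omega')\}=(\EE\omega)^2-2\EE\omega\,\EE\omega^2+O(\EE\omega^4)=O(\gamma^4).
\]
Now $n\gamma^4\to0$, and the scheme does not use $Z$. So the law of $(X,Y^{(0)},\ldots,Y^{(m)})$ under the departure is within $o(1)$ of its law under the model.

Given these variables, under the departure, $z$ has the product law $K_Y$ whose $i$th factor has density
\[
k_{w_i}(t)\propto\exp(-t^2/2-\gamma t-w_ie^{-\gamma t}).
\]
The other columns of $Z$ remain independent standard normal, and we average over them in $\phi_c$. With expectations taken under the model, calibration and $\sum_c\phi_c\le\alpha(m+1)$ give
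\[
\mathrm{power}\le\frac1{m+1}\sum_{c=0}^m\EE\int\phi_c\,dK_{Y^{(c)}}+o(1)\le\alpha+\EE\,\TV(K_{\tilde Y},K_Y)+o(1).
\]
The second derivative of $-\log k_w$ is at least one. By the logarithmic Sobolev inequality (Bakry et al., 2014, \S5.7), the Kullback--Leibler divergence of $k_{\tilde w}$ from $k_w$ is at most
\[
\tfrac12\int\Bigl\{\frac{d}{dt}\log\frac{k_{\tilde w}(t)}{k_w(t)}\Bigr\}^2k_{\tilde w}(t)\,dt=\tfrac12\gamma^2(\tilde w-w)^2\int e^{-2\gamma t}k_{\tilde w}(t)\,dt .
\]
The density $k_{\tilde w}$ is the $N(-\gamma,1)$ density tilted by a decreasing function of $e^{-\gamma t}$. The last integral is therefore at most its untilted value $e^{4\gamma^2}$. Summing over $i$ and using Pinsker's inequality gives $\TV(K_{\tilde Y},K_Y)^2\le C\gamma^2D_2$. The power is thus at most $\alpha+o(1)$ on $\Theta_n$. \qed

\subsection{Proof of Proposition \ref{propAncillary}}

Write $u(\eta,y)=u_0(y-\eta)$. Choose a bounded Lipschitz function $v$ with $\EE v(\varepsilon_1)=0$ that is close to $u_0$ in $L^2$ of the error distribution. Use the statistic $\sum_iz_iv(\hat e_i)$. Put $\varepsilon^{(0)}=\varepsilon$, and let $V^{(c)}$ be obtained by applying $v$ to the entries of the $c$th residual vector.

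Under the model, $P_X$ is a uniformly distributed projection of rank $d$, independent of the errors. So $\EE\|P_X\varepsilon^{(c)}\|^2=d\,\EE\varepsilon_1^2=o(n)$, and $\sum_i\{V_i^{(c)}-v(\varepsilon_i^{(c)})\}^2=o_p(n)$. The law of large numbers gives \eqref{eqGram}, with $\sigma^2=\EE v(\varepsilon_1)^2$ and $\beta=\EE\{v(\varepsilon_1)u_0(\varepsilon_1)\}$. The ratio $\beta/\sigma$ can be made arbitrarily close to $\II_1^{1/2}$, and Lemma \ref{lemGram} completes the proof. \qed

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Bandeira, A. S., Maillard, A., Mendelson, S. and Paquette, E. (2024). Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50, 2514--2544.

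Bartlett, M. S. (1937). Properties of sufficiency and statistical tests. \emph{Proc. R. Soc. Lond. A}, 160, 268--282.

Battey, H., Rasines, D. G. and Tang, Y. (2025). Post-reduction inference for confidence sets of models. arXiv preprint.

Battey, H. and Reid, N. (2026). Induced replication and the assessment of models. arXiv:2603.27718.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika}, 76, 633--642.

Bhaduri, R., Bhattacharyya, A., Barber, R. F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv preprint.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 181--237.

Blackwell, D. (1956). On a class of probability spaces. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 2, 1--6.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, 8, 233--248.

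Cox, D. R. and Battey, H. S. (2017). Large numbers of explanatory variables, a semi-descriptive analysis. \emph{Proc. Natl. Acad. Sci. USA}, 114, 8592--8595.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3, 1189--1242.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 532--569.

Engen, S. and Lilleg{\aa}rd, M. (1997). Stochastic simulations conditioned on sufficient statistics. \emph{Biometrika}, 84, 235--240.

Fisher, R. A. (1925). Theory of statistical estimation. \emph{Proc. Camb. Phil. Soc.}, 22, 700--725.

Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. \emph{IEEE Trans. Inform. Theory}, 64, 875--888.

Le Cam, L. (1960). Locally asymptotically normal families of distributions. \emph{Univ. California Publ. Statist.}, 3, 37--98.

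Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 38--53.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 356--366.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14, 1139--1151.

Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Statist. Soc. B}, 80, 113--135.

Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. \emph{J. R. Statist. Soc. B}, 82, 1349--1369.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Xie, J. and Huang, D. (2025). A generalized framework for approximate co-sufficient sampling. arXiv:2506.12334.

Zhu, W. and Barber, R. F. (2023). Approximate co-sufficient sampling with regularization. arXiv:2309.08063.

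}

\end{document}
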